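\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\T}{{\rm T}}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{Large deviations of the minimal investment risk\\
and of the smallest Wishart eigenvalue under finite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the portfolio optimization problem with a risk-free asset, replica analysis
predicts that the typical opportunity loss does not depend on the distribution of
returns. We ask how likely it is that a sample understates risk by more than the
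typical amount. The standardized returns are independent and identically
distributed with finite variance, no higher moment is assumed, and the ratio of
assets to periods tends to a constant in $(0,1)$. Suppose that no single asset
dominates the constraints. For every even convex risk function of at most quadratic
growth and every distribution without atoms, we prove that the lower tail of the
minimal investment risk agrees with the Gaussian one on the exponential scale. With
atoms, if the risk-free holding is optimized and the assets' Sharpe ratios are not
all equal, exactly one other mechanism competes: one or two risky assets form a
second risk-free asset in the sample. We also prove a full large deviation principle
for the smallest eigenvalue of the sample covariance matrix, which is the reciprocal
of the worst opportunity loss. Its rate function is Gaussian near the spectral edge
for every such distribution, and we give an exact criterion for it to be Gaussian
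everywhere.
\end{abstract}

\section{Introduction}

An investor who follows Markowitz \cite{Mar} and Tobin \cite{Tob} has to estimate
risk from a finite sample. When the number of periods $p$ is only $\alpha$ times the
number of risky assets $n$, the optimizer exploits the noise in the sample and
reports too small a risk. The size of this error has been studied with the methods
of quenched disordered systems. Ciliberti and M\'ezard \cite{CM} applied replica
analysis to several risk measures, and Kondor et al.\ \cite{KPN} compared their
sensitivity to noise numerically. Shinzato \cite{Sh15} combined replica analysis with
the Chernoff inequality to argue that the minimal investment risk is self-averaging,
and later sought macroscopic relations that hold whatever the distribution of returns
\cite{Sh18}. Suzuki and Shinzato \cite{SS} added a risk-free asset. Specifying only
the means and variances of independent returns, they found that the opportunity loss
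$\kappa$, the ratio of the true minimal risk to the sample minimal risk, is
typically $\alpha/(\alpha-1)$.

The largest value of $\kappa$ over all vectors of expected returns is the reciprocal
of the smallest eigenvalue of a sample covariance (Wishart) matrix, which has a
literature of its own. Bai and Yin \cite{BY} found its limit under a fourth moment,
and Tikhomirov \cite{Tik} showed that a finite variance suffices. Litvak et al.\
\cite{LPRT} and Rudelson and Vershynin \cite{RV} bounded its lower tail for
sub-Gaussian entries, without identifying the exponent. For Gaussian entries the
exponent follows from the joint density of the eigenvalues \cite{KPC,GNR}; Stojnic
\cite{Sto} recently gave another derivation. Fey et al.\ \cite{FHK} treated
non-Gaussian entries when the number of columns is fixed or grows more slowly than
the number of rows. For the largest eigenvalue, Guionnet and Husson \cite{GH} proved
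that sharp sub-Gaussian Wigner and Wishart matrices have the Gaussian rate function.
Cook et al.\ \cite{CDG} treated a general class of sub-Gaussian Wigner matrices and
linked the failure of universality to localization of the eigenvector. For square
matrices with discrete entries, Tikhomirov \cite{Tik2} and Jain et al.\ \cite{JSS}
showed that singularity is governed by events involving one or two rows or columns.

However, the macroscopic relations of portfolio theory describe a typical sample.
They do not say how likely it is that a sample understates risk much more severely,
for instance by displaying an almost risk-free combination of risky assets. To our
knowledge, when $n$ is proportional to $p$, the exact exponent of this event has not
been available for general non-Gaussian entries, or even for random signs.

We determine it for independent, identically distributed standardized returns with
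finite variance and $\alpha>1$. Theorem~\ref{th1} shows that the lower tail of the
minimal investment risk is distribution-free on the exponential scale, provided that
the returns have no atoms and no asset dominates the constraints. It also identifies
the effect of atoms when the risk-free holding is optimized. It covers the absolute
deviation model, which was proposed for study in \cite{SS}. Theorem~\ref{th2} is a
full large deviation principle for the smallest eigenvalue.

Section~\ref{s2} sets out the model and states the two theorems. Section~\ref{s3}
shows that all but finitely many assets can be replaced by Gaussian ones, even for
exponentially rare events, and Section~\ref{s4} solves the Gaussian problem that
remains. The theorems are proved in Sections~\ref{s5} and~\ref{s6}.
Section~\ref{s7} discusses consequences and examples, and Section~\ref{s8} concludes.

\section{Model and macroscopic theorems}\label{s2}

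\subsection{Mean variance model}

There are $n=N-1$ risky assets and a risk-free asset with return $R_0$. Short selling
is allowed. The return of risky asset $i$ in period $\mu=1,\dots,p$ is
$r_i+\sqrt{v_i}\,\xi_{\mu i}$, where $v_i>0$ and, as in \cite{SS}, the mean $r_i$ is
known. Throughout the paper we assume the following.

\begin{itemize}
\item[(A)] The $\xi_{\mu i}$ are independent copies of a fixed real random variable
$\xi$ with $\E\xi=0$ and $\E\xi^2=1$. Moreover, $p\to\infty$ and
$n/p\to c=1/\alpha\in(0,1)$.
\end{itemize}

Write $X=(\xi_{\mu i})\in\RR^{p\times n}$. Let $G$ be an independent matrix of the
same size with independent standard Gaussian entries. If the fraction $\rho$ is held
in the risk-free asset and the target return is $R$, the constraints and the
investment risk are
\[
\sum_{i=1}^nw_i=N(1-\rho),\qquad \sum_{i=1}^nr_iw_i=N(R-\rho R_0),\qquad
\mathcal H(w)=\frac1{2N}\sum_{\mu=1}^p\Big(\sum_{i=1}^n w_i\sqrt{v_i}\,\xi_{\mu i}\Big)^2 .
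\]
The fraction $\rho$ may be prescribed or optimized. In the second case only the
constraint $\sum_i(r_i-R_0)w_i=N(R-R_0)$ remains. We suppose that the feasible set is
nonempty and does not contain $w=0$.

Let $u_i$ be a constant multiple of $\sqrt{v_i}\,w_i$, with the constant chosen so
that the feasible $u$ of least Euclidean norm is a unit vector $a$. The feasible set
becomes
\[
\cA=a+V,
\]
where $V\perp a$ is a subspace of codimension one or two. If $\rho$ is optimized, then
$V=a^\perp$ and $a_i$ is proportional to the Sharpe ratio $(r_i-R_0)/\sqrt{v_i}$.

A \emph{risk function} is an even convex function $\ell\not\equiv0$ with $\ell(0)=0$
and $\ell(s)\le C_\ell(1+s^2)$. For a matrix $Y$ with $p$ rows and a set $\cU$, put
\[
\cE_\ell(Y,\cU)=\inf_{u\in\cU}\frac1p\sum_{\mu=1}^p\ell\big((Yu)_\mu\big),
\qquad
\lambda(Y)=\min_{\|u\|=1}\frac{\|Yu\|^2}p .
\]
We call $\cE_\ell(X,\cA)$ the minimal investment risk. The choice $\ell(s)=|s|$ gives
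the absolute deviation model. The choice $\ell(s)=s^2$ gives the mean variance model,
whose opportunity loss is
\[
\kappa=\frac{\min_w\E\,\mathcal H(w)}{\min_w\mathcal H(w)}=\frac1{\cE_{s^2}(X,\cA)} .
\]

\subsection{Opportunity loss}

Let $\Pi$ be the orthogonal projection onto $V^\perp$, and let $e_i$ be the coordinate
vectors. The condition that no asset dominates the constraints is
\begin{itemize}
\item[(D)] $\max_i\|\Pi e_i\|\to0$.
\end{itemize}
It implies $\max_i|a_i|\to0$, and is equivalent to this when $\rho$ is optimized. With
$\xi'$ an independent copy of $\xi$, define
\[
\omega=\max\{\PP(\xi=0),\,\PP(\xi=\xi')\},\qquad
I_0(t)=\frac12\Big(t-(1-c)-(1-c)\log\frac t{1-c}\Big).
\]
Thus $\omega=0$ exactly when $\xi$ has no atoms, and then $\log(1/\omega)=\infty$.

\begin{theorem}\label{th1}
Assume {\rm(A)} and {\rm(D)}. Fix a risk function $\ell$ and $t>0$, and let
$\Gamma_p(t)=\PP(\cE_\ell(G,\cA)\le t)$. Then
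\begin{equation}\label{sand}
e^{-o(p)}\,\Gamma_p(t)\le\PP\big(\cE_\ell(X,\cA)\le t\big)
\le e^{o(p)}\max\{\Gamma_p(t),\omega^p\}.
\end{equation}
Suppose in addition that either $\xi$ has no atoms, or $\rho$ is optimized and the
$a_i$ are not all equal. Then
\begin{equation}\label{exact}
\PP\big(\cE_\ell(X,\cA)\le t\big)=e^{o(p)}\max\{\Gamma_p(t),\omega^p\},
\end{equation}
and in the mean variance model, for $0<t<1-c$,
\begin{equation}\label{kappa}
\lim_{p\to\infty}-\frac1p\log\PP(\kappa\ge1/t)=\min\{I_0(t),\log(1/\omega)\}.
\end{equation}
\end{theorem}

\subsection{Worst opportunity loss}

When $\rho$ is optimized, the supremum of $\kappa$ over all unit vectors $a$ is
$1/\lambda(X)$. Here $\lambda(X)$ is the smallest eigenvalue of $X^\T X/p$, that is,
the least ratio of sample variance to true variance among all risky portfolios.

Its rate function has two ingredients. The first depends on $\xi$ but not on $c$. For
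a unit vector $z\in\RR^k$, let $\xi_z=\sum_iz_i\xi_i$, where the $\xi_i$ are
independent copies of $\xi$. For $0<s\le1$ put
\begin{equation}\label{Lam}
\Lambda_z(s)=\sup_{\theta\ge0}\big\{-\theta s-\log\E e^{-\theta\xi_z^2}\big\},
\qquad
\Lambda(s)=\inf_{k\ge1}\ \inf_{z\in\RR^k,\ \|z\|=1}\Lambda_z(s).
\end{equation}
For Gaussian $\xi$ this is $\Lambda_G(s)=(s-1-\log s)/2$.

The second depends on $c$ but not on $\xi$. Let $x_\pm=(1\pm\sqrt c)^2$. The strictly
concave function $\sigma-c\sigma/(1-\sigma)$ vanishes at both ends of $[0,1-c]$ and
has maximum $x_-$ on this interval. For $0\le x\le x_-$ it takes the value $x$ at
\[
\sigma_\pm(x)=\tfrac12\Big(1-c+x\pm\sqrt{(x_--x)(x_+-x)}\Big).
\]
For $0<x\le x_-$ we have $\sigma_-(x)>x$, and we define
\begin{equation}\label{B}
b_x(y)=\frac12\Big(\frac1y-1-\frac c{y-x}\Big)\mathbf 1_{[\sigma_-(x),\sigma_+(x)]}(y),
\qquad B(x,s)=\int_0^sb_x(y)\,dy,\qquad I_G(x)=B(x,1).
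\end{equation}
The expression in parentheses equals $(\sigma_+-y)(y-\sigma_-)/(y(y-x))$, so
$b_x\ge0$. The function $B$ is jointly continuous, and $b_x(y)$ is nonincreasing in
$x$. As $x\downarrow0$, it increases to $\frac12((1-c)/y-1)$ on $(0,1-c)$. Hence
\begin{equation}\label{Blim}
B(x,s)\uparrow\infty,\qquad I_G(x)-B(x,s)\uparrow I_0(s)
\qquad(x\downarrow0,\ 0<s<1-c).
\end{equation}

\begin{theorem}\label{th2}
Under {\rm(A)}, $\lambda(X)$ satisfies the large deviation principle on $[0,\infty)$
with speed $p$ and good rate function
\begin{equation}\label{I}
I(x)=
\begin{cases}
\log(1/\omega),&x=0,\\[2pt]
\displaystyle\inf_{0<s\le1}\{\Lambda(s)+B(x,s)\},&0<x\le x_-,\\[2pt]
\infty,&x>x_-.
\end{cases}
\end{equation}
The function $I:[0,x_-]\to[0,\infty]$ is continuous and strictly decreasing, and
\begin{equation}\label{tail}
\lim_{p\to\infty}-\frac1p\log\PP(\lambda(X)\le x)=I(x)\qquad(0<x<x_-).
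\end{equation}
\end{theorem}

In Eq.~\eqref{I}, $\Lambda(s)$ is the cost for a basket of a few assets to show sample
variance $s$. The term $B(x,s)$ is the cost for the remaining assets to hedge it down
to $x$.

\subsection{Known results used in the proofs}

Besides Cram\'er's theorem in $\RR$, which requires no moment assumption \cite{DZ},
and elementary Gaussian estimates, we use the following facts.

\begin{itemize}
\item[(F1)] For $0<x<x_-$ \cite{KPC,GNR},
\[
-\frac1p\log\PP(\lambda(G)\le x)\to\int_x^{x_-}\frac{\sqrt{(x_--y)(x_+-y)}}{2y}\,dy .
\]
\item[(F2)] If $\xi$ is bounded or Gaussian, the empirical spectral distribution of
$X^\T X/p$ lies outside a given weak neighbourhood of the Marchenko--Pastur law $\nu$
with probability at most $e^{-c'p^2}$, for some $c'>0$ and all large $p$ \cite{GZ}.
The law $\nu$ has support $[x_-,x_+]$, and \cite{BS}
\[
\int\frac{\nu(dy)}{y-x}=\frac1{\sigma_+(x)-x}\quad(0\le x<x_-),\qquad
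\int\log y\,\nu(dy)=-1-\frac{1-c}c\log(1-c).
\]
\item[(F3)] If $Z=\sup_f\sum_\mu f(Y_\mu)$, where the $Y_\mu$ are independent and the
supremum is over a countable class of $[0,1]$-valued functions, then
$\log\E e^{\theta Z}\le(e^\theta-1)\E Z$ for $\theta\ge0$. This is the inequality for
self-bounding functions \cite[Theorem 6.12]{BLM}.
\item[(F4)] If $\gamma$ is the standard Gaussian measure on $\RR^p$ and $D=-D$ is
closed and convex, then $\gamma(D+y)\le\gamma(D)$ for every $y$ \cite{And}.
\end{itemize}

\section{Lindeberg replacement method}\label{s3}

We use Lindeberg's method on a smoothed minimum, following Chatterjee \cite{Cha}.
Separating the large coordinates of a vector is standard \cite{LPRT,RV}, and Oymak
and Tropp \cite{OT} combined it with partly Gaussian matrices to prove universality of
typical values. Here the comparison has to be multiplicative, so that it applies to
exponentially rare events, and it may use only two moments.

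The first lemma shows that heavy tails do not affect a lower tail. A few periods with
large losses can be resampled at negligible cost.

\begin{lemma}\label{trunc}
Let $\ell$ be a risk function and $t,\eta,L>0$. There is $M$ with the following
property. If $Y$ has independent entries of mean $0$ and variance $1$, and $\cU$ is a
compact subset of $\{\|u\|\le L\}$, then
\[
\PP\big(\cE_{\ell\wedge M}(Y,\cU)\le t\big)
\le2e^{\eta p}\,\PP\big(\cE_\ell(Y,\cU)\le t+\eta\big).
\]
\end{lemma}

\begin{proof}
Let $m=\lfloor pt/M\rfloor$. Take $M>t$ so large that $\binom pm\le e^{\eta p}$ and
$mC_\ell(1+L^2)\le\eta p/2$ for all $p$. For a set $T$ of $m$ periods, let $\Omega_T$
be the event that $\sum_{\mu\notin T}\ell((Yu)_\mu)\le pt$ for some $u\in\cU$. A
portfolio with truncated risk at most $t$ has at most $m$ periods with loss above $M$.
So the event on the left is contained in $\bigcup_T\Omega_T$.

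On $\Omega_T$, choose such a $u$ as a measurable function of the rows outside $T$. The
rows in $T$ are independent of it, and their total loss has conditional mean at most
$\eta p/2$. By Markov's inequality,
$\PP(\cE_\ell(Y,\cU)\le t+\eta)\ge\PP(\Omega_T)/2$. Now sum over $T$.
\end{proof}

For $A\subset\{1,\dots,n\}$, let $X_A$ be the submatrix of $X$ with columns in $A$.
Let $X^A$ be the $p\times n$ matrix that agrees with $X$ on the columns in $A$ and
with $G$ on the others.

\begin{lemma}\label{repl}
Let $\ell$ be a risk function and $t,\eta,K,L>0$. There is $\delta>0$ with the
following property. For all $n\le p$, all $A$, and every compact set
$\cU\subset\{u:\|u\|\le L,\ |u_i|\le\delta\text{ for }i\notin A\}$,
\[
\PP\big(\cE_\ell(Y,\cU)\le t\big)
\le2e^{\eta p}\,\PP\big(\cE_\ell(Y',\cU)\le t+\eta\big)+2e^{-Kp},
\]
both for $(Y,Y')=(X,X^A)$ and for $(Y,Y')=(X^A,X)$.
\end{lemma}

\begin{proof}
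It suffices to prove the bound with $e^{2\eta p}$ and $t+6\eta$ on the right. Take $M$
from Lemma~\ref{trunc} at level $t+5\eta$. The constants below do not depend on
$p,n,A,\cU$ or $\delta$.

\emph{Step 1: a finite set of portfolios.} For $0<h<1$ let
$Z=\sup_{\|v\|\le h}\sum_\mu\min\{1,|(Yv)_\mu|\}$. Symmetrization and contraction
\cite{BLM}, with a vector $\epsilon$ of independent signs, give
\[
\E Z\le ph+2h\,\E\|Y^\T\epsilon\|\le3ph .
\]
By (F3) with $e^\theta=1/h$, we have $\PP(Z\ge\eta'p)\le e^{3p}h^{\eta'p}$ for every
$\eta'>0$. The function $\ell\wedge M$ is bounded and Lipschitz, so its increment
between $s$ and $s'$ is at most $C\min\{1,|s-s'|\}$. We can therefore fix $h$ so small
that, for an $h$-net $\mathcal N\subset\cU$ with $|\mathcal N|\le(1+2L/h)^n$,
\begin{equation}\label{net}
\PP\big(\cE_\ell(Y,\cU)\le t\big)
\le\PP\big(\cE_{\ell\wedge M}(Y,\mathcal N)\le t+\eta\big)+e^{-Kp}.
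\end{equation}

\emph{Step 2: smoothing.} Choose a smooth $\tilde\ell:\RR\to[0,M]$ with three bounded
derivatives and $|\tilde\ell-\ell\wedge M|\le\eta$. Put $\beta=\eta^{-1}\log(1+2L/h)$
and
\[
H_u=\sum_\mu\tilde\ell((Yu)_\mu),\qquad
F(Y)=-\frac1\beta\log\sum_{u\in\mathcal N}e^{-\beta H_u}.
\]
Then $\min_uH_u-\eta p\le F\le\min_uH_u$. Let $\varphi$ be smooth and nondecreasing,
equal to $0$ on $(-\infty,t+2\eta]$ and to $K+\eta$ on $[t+3\eta,\infty)$. The function
$\Psi=\exp(-p\varphi(F/p))$ satisfies, for every matrix $Y$,
\begin{equation}\label{Psi}
\mathbf 1\{\cE_{\ell\wedge M}(Y,\mathcal N)\le t+\eta\}\le\Psi(Y)
\le\mathbf 1\{\cE_{\ell\wedge M}(Y,\cU)\le t+5\eta\}+e^{-(K+\eta)p}.
\end{equation}

\emph{Step 3: one entry.} Let $\av{\cdot}$ be the average over $\mathcal N$ with
weights proportional to $e^{-\beta H_u}$. Regard everything as a function of one entry
$y=Y_{\mu i}$ with $i\notin A$. We have $|H_u^{(j)}|\le C|u_i|^j$ for $j=1,2,3$, and
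\begin{gather*}
F'=\av{H'},\qquad F''=\av{H''}-\beta\av{(H'-\av{H'})^2},\\
F'''=\av{H'''}-3\beta\av{(H'-\av{H'})H''}+\beta^2\av{(H'-\av{H'})^3}.
\end{gather*}
H\"older's inequality gives $|F^{(j)}|\le C\av{|u_i|^j}$, and the chain rule then gives
$|\Psi^{(j)}|\le C\Psi\av{|u_i|^j}$. In particular,
\[
|\Psi''|\le C\Psi\av{u_i^2},\qquad|\Psi'''|\le C\delta\,\Psi\av{u_i^2}.
\]
Changing $y$ by any amount changes each $H_u$, and hence $F$, by at most $M$. It
therefore changes each normalized weight by a factor at most $e^{2\beta M}$, and $\Psi$
by a factor at most $e^{M\|\varphi'\|_\infty}$. Thus
$\sup_y\Psi\av{u_i^2}\le C\inf_y\Psi\av{u_i^2}$, and Taylor's formula yields
\begin{equation}\label{tay}
\Big|\Psi(y)-\Psi(0)-y\Psi'(0)-\frac{y^2}2\Psi''(0)\Big|
\le Cy^2\min\{1,\delta|y|\}\,\inf_{y'}\big(\Psi\av{u_i^2}\big)(y').
\end{equation}

\emph{Step 4: interpolation.} For $0\le\tau\le1$, form $Y_\tau$ from $X$ by replacing
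each entry outside the columns $A$, independently with probability $\tau$, by the
corresponding entry of $G$. The derivative of $\E\Psi(Y_\tau)$ is a sum over these
entries. Each term is the expectation with that entry Gaussian minus the expectation
with that entry distributed as $\xi$. The first two moments agree, so
Eq.~\eqref{tay} gives
\[
\Big|\frac d{d\tau}\E\Psi(Y_\tau)\Big|
\le C\Delta(\delta)\sum_{\mu,i}\E\big[\Psi\av{u_i^2}(Y_\tau)\big]
\le C\Delta(\delta)L^2p\,\E\Psi(Y_\tau),
\]
where $\Delta(\delta)=\delta+\E[\xi^2\min\{1,\delta|\xi|\}]$. By dominated convergence,
$\Delta(\delta)\to0$ as $\delta\to0$. For small $\delta$ we obtain
$|\log\E\Psi(X)-\log\E\Psi(X^A)|\le\eta p$. Combining this with Eqs.~\eqref{net}
and~\eqref{Psi} and Lemma~\ref{trunc} proves the claim.
\end{proof}

For a compact $\cU\subset\{\|u\|\le L\}$, write
$\cU_A=\{u\in\cU:|u_i|\le\delta\text{ for }i\notin A\}$. The sets $\cU_A$ with
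$|A|=k:=\lceil L^2/\delta^2\rceil$ cover $\cU$. Hence, for large $p$,
\begin{equation}\label{union}
\PP\big(\cE_\ell(X,\cU)\le t\big)
\le2n^k\Big(e^{\eta p}\max_{|A|=k}\PP\big(\cE_\ell(X^A,\cU)\le t+\eta\big)+e^{-Kp}\Big),
\end{equation}
and $k$ does not depend on $p$.

\section{Cumulant generating function and the Gaussian model}\label{s4}

We now consider one asset with prescribed sample variance $s$ among Gaussian assets.
Let $m/p\to c$, let $G'$ be a standard Gaussian $p\times(m-1)$ matrix, and set
\[
f_p(x,s)=\PP\big(\lambda([\,y,G'\,])\le x\big),\qquad\|y\|^2=ps .
\]
By rotation invariance this does not depend on the direction of $y$. It is
nonincreasing in $s$: if $y$ is shrunk, enlarging the first coordinate of a test vector
preserves its image and does not decrease its norm.

\begin{lemma}\label{gauss}
For $0<x<x_-$ and $s\ge0$, we have $-\frac1p\log f_p(x,s)\to B(x,s)$. Moreover, the
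limit in {\rm(F1)} is $I_G(x)$.
\end{lemma}

\begin{proof}
\emph{Step 1: identities.} Put $\Phi_x(y)=\frac12(\log y-y-c\log(y-x))$. Its derivative
in $y$ is $b_x$ on $[\sigma_-,\sigma_+]$ and vanishes at $\sigma_\pm$. Hence
$I_G(x)=\Phi_x(\sigma_+)-\Phi_x(\sigma_-)$. Since $\sigma_+\sigma_-=x$,
\[
I_G'(x)=\frac c{2(\sigma_+-x)}-\frac c{2(\sigma_--x)}
=\frac1{2\sigma_+}-\frac1{2\sigma_-}=-\frac{\sigma_+-\sigma_-}{2x}.
\]
Together with $I_G(x_-)=0$, this identifies the limit in (F1).

Let $\cL(x)=\int\log(y-x)\,\nu(dy)$ for $x<x_-$. By (F2), the functions
$\frac c2\cL(x)$ and $-\Phi_x(\sigma_+)-\frac12$ agree at $x=0$ and have the same
derivative, so they are equal on $[0,x_-)$. Consequently
\[
U(x,s):=I_G(x)+\frac c2\big(\cL(x)-\log(s-x)\big)
=-\Phi_x(\sigma_-)-\frac12-\frac c2\log(s-x).
\]
For $\sigma_-(x)\le s\le\sigma_+(x)$ this gives
\begin{equation}\label{U}
U(x,s)=B(x,s)+\Lambda_G(s),\qquad
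\partial_xU=\frac c{2(s-x)}-\frac c{2(\sigma_--x)}\le0,\qquad\partial_sU<0 .
\end{equation}

\emph{Step 2: a joint tail.} Fix $\sigma_-(x)<s<\sigma_+(x)$. Let $S$ be $p^{-1}$ times
the Gram matrix of $m$ independent standard Gaussian vectors in $\RR^p$, with
eigenvalues $\lambda_1\le\dots\le\lambda_m$. Its eigenvectors are Haar distributed and
independent of the eigenvalues. So, with independent standard Gaussian $g_i$,
\[
Q(s):=\PP(\lambda_1\le x,\ S_{11}\le s)
=\PP\Big(\lambda_1\le x,\ \sum_i(\lambda_i-s)g_i^2\le0\Big).
\]
We claim that $-\frac1p\log Q(s)\to U(x,s)$. The calculation is of the kind used for
rank-one spherical integrals \cite{GM}. For $\zeta<\min\{\lambda_1,s\}$, the cumulant
generating function of the quadratic form is
\begin{equation}\label{cgf}
\log\E_g\exp\Big(-\frac{\sum_i(\lambda_i-s)g_i^2}{2(s-\zeta)}\Big)
=-\frac12\sum_i\log\frac{\lambda_i-\zeta}{s-\zeta}.
\end{equation}
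By (F2) and the chi-square tail bound, there are events $\Omega_p$ with
$\frac1p\log\PP(\Omega_p^c)\to-\infty$ on which ${\rm Tr}\,S\le2m$ and the spectral
distribution tends to $\nu$ uniformly. Fix $\eta>0$ and $\zeta\le x-\eta$. On
$\Omega_p\cap\{\lambda_1\ge\zeta+\eta\}$, the right-hand side of Eq.~\eqref{cgf} is
$-\frac{cp}2(\cL(\zeta)-\log(s-\zeta))+o(p)$.

For the upper bound, split $[0,x]$ into intervals $[x'-\eta,x']$. When $\lambda_1$ lies
in one of them, apply the Chernoff inequality with $\zeta=x'-2\eta$, and use (F1).
Letting $\eta\to0$ gives
\[
\limsup\frac1p\log Q(s)\le-\inf_{0<x'\le x}U(x',s)=-U(x,s).
\]
The equality follows from Eq.~\eqref{U}, because the interval
$[\sigma_-(x'),\sigma_+(x')]$ grows as $x'$ decreases.

For the lower bound, work on $\Omega_p\cap\{x-\eta<\lambda_1\le x\}$, which has
probability $e^{-pI_G(x)+o(p)}$. Take $\zeta=x-2\eta>0$ and
$T=\sum_{i\ge2}(\lambda_i-s)g_i^2$. Tilt the law of $(g_i)_{i\ge2}$ by
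$e^{-T/(2(s-\zeta))}$, so that $g_i$ has variance $(s-\zeta)/(\lambda_i-\zeta)$. Under
the tilted law, $T$ is a sum of independent $\chi_1^2$ variables with bounded
coefficients. By (F2), $T/m$ converges in probability to
\[
(s-\zeta)\Big(1-\frac{s-\zeta}{\sigma_+(\zeta)-\zeta}\Big)\in(0,1).
\]
Given such a value of $T$, the event $g_1^2\ge T/(s-x)$ has probability
$e^{-T/(2(s-x))+o(p)}$ and implies $\sum_i(\lambda_i-s)g_i^2\le0$. Undoing the tilt
contributes the factor $e^{T/(2(s-\zeta))}$ and the normalizing constant given by
Eq.~\eqref{cgf} without the term $i=1$. The two factors involving $T$ cancel up to
$e^{O(\eta)p}$. Letting $\eta\to0$ proves the claim.

\emph{Step 3: conditioning.} We have $Q(s)=\E[f_p(x,S_{11});S_{11}\le s]$ and
$\PP(S_{11}\le s)=e^{-p\Lambda_G(s)+o(p)}$. For $s<s'<\sigma_+$, monotonicity gives
\[
\frac{Q(s')-Q(s)}{\PP(S_{11}\le s')}\le f_p(x,s)\le\frac{Q(s)}{\PP(S_{11}\le s)} .
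\]
By Eq.~\eqref{U}, $Q(s)=o(Q(s'))$. Letting $s'\downarrow s$ proves the lemma for
$\sigma_-<s<\sigma_+$. The other values of $s$ follow from monotonicity, (F1), and the
bounds $\PP(\lambda(G')\le x)\le f_p(x,s)\le1$.
\end{proof}

\section{Smallest eigenvalue}\label{s5}

This section proves Theorem~\ref{th2}. The following properties of $\Lambda$ are proved
in Appendix~\ref{appA}.

\begin{lemma}\label{lam}
{\rm(i)} $\Lambda(1)=0$, and $\Lambda(s)/(1-s)$ is positive and nonincreasing on
$(0,1)$.

{\rm(ii)} $\liminf_{s\downarrow0}\Lambda(s)\ge\log(1/\omega)$.

{\rm(iii)} For fixed $A$ and $0<s\le1$,
$\limsup\frac1p\log\PP(\lambda(X_A)\le s)\le-\Lambda(s)$.
\end{lemma}

Since $B(x,s)$ is continuous in $x$ uniformly in $s$, the function $I$ is continuous on
$(0,x_-]$. Taking $s=1$ shows that $I\le I_G$. Below, $\ell(s)=s^2$, $\cU$ is the unit
sphere, and $G'$ denotes the Gaussian block of $X^A$.

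\subsection{Upper bound}

Fix $0<x<x_-$, a large $K$, and $\eta\in(0,1)$ so small that
$x_\eta=(\sqrt{x+\eta}+\eta)^2<x_-$. By Eq.~\eqref{union}, it suffices to estimate
$\PP(\lambda(X^A)\le x+\eta)$ for a set $A$ of fixed size $k$. Let
$\hat s=\min\{1,\lambda(X_A)\}$. We claim that
\begin{equation}\label{one}
\PP\big(\lambda(X^A)\le x+\eta\mid X_A\big)\le(3/\eta)^kf_p(x_\eta,\hat s),
\end{equation}
where $f_p$ is taken with $m=n-k+1$.

This is trivial if $\hat s=0$. Otherwise, take an $\eta$-net of the unit sphere of the
column space of $X_A$, with at most $(3/\eta)^k$ points. Suppose that $(z,v)$ is a unit
vector with $\|X_Az+G'v\|^2\le p(x+\eta)$. Write $X_Az=d\sqrt{p\hat s}\,y$, where $y$
is a unit vector in the column space and $d\ge\|z\|$. For a point $y'$ of the net
within distance $\eta$ of $y$,
\[
\|d\sqrt{p\hat s}\,y'+G'v\|\le\sqrt p\,\big(\sqrt{x+\eta}+d\eta\big)
\le\sqrt{px_\eta}\,\|(d,v)\|,
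\]
because $\|(d,v)\|\ge\max\{1,d\}$. A union bound over $y'$ proves Eq.~\eqref{one}.

With $s_j=j/q$ for an integer $q$, monotonicity gives
\[
\E f_p(x_\eta,\hat s)\le\sum_{j=1}^q\PP(\hat s\le s_j)\,f_p(x_\eta,s_{j-1}).
\]
By Lemmas~\ref{gauss} and~\ref{lam}, the exponent of this sum is at least
$\min_j\{\Lambda(s_j)+B(x_\eta,s_{j-1})\}$. Let $q\to\infty$, and then $K\to\infty$ and
$\eta\to0$. We obtain $\limsup\frac1p\log\PP(\lambda(X)\le x)\le-I(x)$.

\subsection{Lower bound}

Fix a unit vector $z\in\RR^k$ and $s\in(0,1]$ with $\Lambda_z(s)<\infty$. Let
$A=\{1,\dots,k\}$ and $0<\eta<x$. Restrict attention to portfolios whose part in $A$ is
a multiple of $z$. Cram\'er's theorem and Lemma~\ref{gauss} give
\begin{align*}
\PP\big(\lambda(X^A)\le x-\eta\big)
&\ge\PP\big(\|X_Az\|^2\le p(s+\eta)\big)\,f_p(x-\eta,s+\eta)\\
&\ge\exp\big(-p\{\Lambda_z(s)+B(x-\eta,s+\eta)\}-o(p)\big).
\end{align*}
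Choose $K$ larger than the expression in braces, and take $\delta$ from
Lemma~\ref{repl} at level $x-\eta$.

Multiplying $G'$ on the right by an independent Haar orthogonal matrix preserves the
law of $X^A$. It rotates the part of a minimizing vector outside $A$ uniformly. With
conditional probability tending to one, all coordinates of the rotated part are at most
$\delta$ in absolute value. Hence, for large $p$,
\[
\PP\big(\cE_\ell(X^A,\cU_A)\le x-\eta\big)\ge\tfrac12\PP\big(\lambda(X^A)\le x-\eta\big).
\]
Lemma~\ref{repl} with $(Y,Y')=(X^A,X)$ now gives
\[
\liminf\frac1p\log\PP(\lambda(X)\le x)\ge-\Lambda_z(s)-B(x-\eta,s+\eta)-\eta .
\]
Letting $\eta\to0$ and optimizing over $z$ and $s$ proves Eq.~\eqref{tail}.

\subsection{Above the edge}

Let $x_-<x_1<x$ and $\vartheta=c\,\nu([0,x_1))/4>0$. Write $X=X'+X''$, where the
entries of $X'$ are those of $X$ truncated at level $M$ and centred. They are bounded
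and have variance at most one. The entries of $X''$ have variance $\epsilon_M^2$, which
tends to zero as $M\to\infty$.

By (F2), except with probability $e^{-c'p^2}$ there is a subspace of dimension at least
$3\vartheta p$ on which $\|X'u\|^2\le px_1\|u\|^2$. Call a row of $X''$ bad if its
squared norm exceeds $\epsilon_Mn$. Each row is bad with probability at most
$\epsilon_M$. So there are at most $\vartheta p$ bad rows, except with probability
$2^p\epsilon_M^{\vartheta p}$.

The vectors of the subspace that are orthogonal to all bad rows then form a space of
dimension at least $2\vartheta p$. The other rows of $X''$ have total squared norm at
most $\epsilon_Mnp$. Averaging over an orthonormal basis of this space gives a unit
vector with $\|X''u\|^2\le\epsilon_Mp/(2\vartheta)$. Thus
$\sqrt{\lambda(X)}\le\sqrt{x_1}+\sqrt{\epsilon_M/(2\vartheta)}$, which is less than
$\sqrt x$ for large $M$. Letting $M\to\infty$ gives
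\begin{equation}\label{upper}
\lim\frac1p\log\PP(\lambda(X)\ge x)=-\infty\qquad(x>x_-).
\end{equation}

\subsection{The rate function}

Since $\Lambda$ is nonincreasing and $B(x,\cdot)$ is nondecreasing,
\begin{equation}\label{minb}
I(x)\ge\min\{\Lambda(s),B(x,s)\}\qquad(0<x\le x_-,\ 0<s\le1).
\end{equation}
By Eq.~\eqref{Blim} and Lemma~\ref{lam}(ii),
$\liminf_{x\downarrow0}I(x)\ge\log(1/\omega)$. Conversely, $\lambda(X)=0$ if a column
vanishes or two columns coincide. So $\PP(\lambda(X)=0)\ge\omega^p$, and
Eq.~\eqref{tail} gives $I(x)\le\log(1/\omega)$. This proves continuity at zero.

For strict monotonicity, take $0<x_1<x_2\le x_-$ and
$\sigma_-(x_1)<s_1<s_2:=\sigma_-(x_2)$. If $s\ge s_1$, then
$B(x_1,s)\ge B(x_2,s)+B(x_1,s_1)$. If $s<s_1$, then
$\Lambda(s)\ge\frac{1-s_1}{1-s_2}\Lambda(s_2)$. Hence
\[
I(x_1)\ge\min\Big\{I(x_2)+B(x_1,s_1),\ \frac{1-s_1}{1-s_2}\Lambda(s_2)\Big\}>I(x_2),
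\]
because $B(x_1,s_1)>0$, $\Lambda(s_2)>0$ and $\Lambda(s_2)\ge I(x_2)$. Also $I(x_-)=0$.

Equations~\eqref{tail} and~\eqref{upper} now give the large deviation upper bound for
closed sets, and show that $\lambda(X)\to x_-$ in probability. For $0<x<x_-$ and small
$\eta>0$, strict monotonicity gives
$\PP(x-\eta<\lambda(X)\le x)=e^{-pI(x)+o(p)}$. Together with
$\PP(\lambda(X)=0)\ge\omega^p$, this gives the lower bound for open sets.
Theorem~\ref{th2} is proved.\qed

\section{Minimal investment risk}\label{s6}

This section proves Theorem~\ref{th1}. Under (D), a bounded position in a few assets
contributes almost nothing to the constraints. It only shifts the vector of portfolio
returns, and by Anderson's inequality a shift cannot make a small risk more likely.
Unbounded positions are controlled by Theorem~\ref{th2}.

\subsection{The Gaussian probability}

Let $D_t=\{y\in\RR^p:\sum_\mu\ell(y_\mu)\le pt\}$. This set is compact, convex and
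symmetric, and $D_{qt}\subset qD_t$ for $q\ge1$. For suitable constants $C',s_0>0$,
\begin{equation}\label{ell}
|s|/s_0-1\le\ell(s)\le t/2+C's^2\qquad(s\in\RR).
\end{equation}
In particular, $D_t$ contains a centred ball whose radius is a constant multiple of
$\sqrt p$.

The vector $Ga$ is standard Gaussian and independent of the subspace $GV$, so
$\Gamma_p(t)=\E\,\gamma(D_t+GV)$. A change of variables gives
$\gamma(qD)\le q^p\gamma(D)$ for every Borel set $D$ and $q\ge1$. Therefore
\begin{equation}\label{dil}
\Gamma_p(qt)\le\E\,\gamma(qD_t+GV)\le q^p\,\Gamma_p(t)\qquad(q\ge1).
\end{equation}
The choice $u=a$ shows that $\Gamma_p(t)\ge\PP(\ell(g)\le t)^p$ for a standard Gaussian
$g$. Terms $e^{-Kp}$ are thus negligible compared with $\Gamma_p(t)$ when $K$ is large.

\subsection{Large portfolios}

Let $\Omega_L(X)$ be the event that $Xu\in D_t$ for some $u$ with $\|u\|\ge L$. By
Eq.~\eqref{ell}, the unit vector $\hat u=u/\|u\|$ then satisfies
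$\|X\hat u\|_1\le ps_0(t+1)/L$. Given $\eta>0$, take $M$ from Lemma~\ref{trunc} for the
square loss on the unit sphere, at level $\eta$. Since $s^2\wedge M\le\sqrt M|s|$, for
large $L$ we obtain
\[
\PP(\Omega_L(X))\le2e^{\eta p}\,\PP(\lambda(X)\le2\eta).
\]
Theorem~\ref{th2} therefore gives
\begin{equation}\label{large}
\lim_{L\to\infty}\limsup_{p\to\infty}\frac1p\log\PP(\Omega_L(X))\le\log\omega .
\end{equation}
For $G$ in place of $X$, the limit is $-\infty$. From now on
$\cU=\cA\cap\{\|u\|\le L\}$.

\subsection{Upper bound}

In view of Eq.~\eqref{large}, it suffices to show that
$\PP(\cE_\ell(X,\cU)\le t)\le e^{o(p)}\Gamma_p(t)$ for each fixed $L$. Apply
Eq.~\eqref{union} with small $\eta$ and large $K$, and let $|A|=k$. Except with
probability $e^{-Kp}$, we have $\|G\|\le C\sqrt p$.

Suppose that this holds and that $X^Au\in D_{t+\eta}$ for some $u\in\cU$. Let $z$ agree
with $u$ on $A$ and vanish elsewhere. Then
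\[
X^Au=Xz+G(u-z)=Xz+Ga+Gv-G\Pi z,\qquad v=(u-a)-(z-\Pi z)\in V .
\]
By (D), $\|\Pi z\|\le L\sqrt k\max_i\|\Pi e_i\|\to0$, so $\|G\Pi z\|=o(\sqrt p)$
uniformly in $A$ and $u$. By Eq.~\eqref{ell},
$\|Xz\|\le\|X^Au\|_1+L\|G\|\le C''p$.

Given $X_A$, choose a $1$-net of the ball of radius $C''p$ in its column space, with at
most $(3C''p)^k$ points. For large $p$, errors of norm $1+o(\sqrt p)$ lie in
$(\eta/t)D_t$. Hence some point $y$ of the net satisfies
\[
Ga+y\in(1+2\eta/t)D_t+GV .
\]
The set on the right is closed, convex and symmetric, and $Ga$ is independent of
$(X_A,GV)$. By (F4) and Eq.~\eqref{dil},
\[
\PP\big(\cE_\ell(X^A,\cU)\le t+\eta\big)
\le(3C''p)^k(1+2\eta/t)^p\,\Gamma_p(t)+e^{-Kp}.
\]
Since $\eta$ is arbitrary, the upper bound in Eq.~\eqref{sand} follows.

\subsection{Lower bound}

Fix $0<\eta<t$. By Eq.~\eqref{large} for $G$, we can choose $L$ such that
$\PP(\cE_\ell(G,\cU)\le t-\eta)\ge\frac12\Gamma_p(t-\eta)$ for large $p$. Take $K$
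large, and take $\delta$ from Lemma~\ref{repl} at level $t-\eta$.

Multiply $G$ on the right by an independent Haar rotation of $V$ that fixes $V^\perp$.
This preserves the law of $G$. It sends a minimizer $a+v$ to $a+v'$, where $v'$ is
uniform on a sphere of radius at most $L$ in $V$. Since $\dim V\ge n-2$ and
$\max_i|a_i|\to0$, the new minimizer lies in $\cU_\emptyset$ with conditional
probability tending to one. Lemma~\ref{repl} with $A=\emptyset$ gives
\[
\tfrac14\Gamma_p(t-\eta)\le\PP\big(\cE_\ell(G,\cU_\emptyset)\le t-\eta\big)
\le2e^{\eta p}\,\PP\big(\cE_\ell(X,\cA)\le t\big)+2e^{-Kp}.
\]
By Eq.~\eqref{dil}, $\Gamma_p(t-\eta)\ge(1-\eta/t)^p\Gamma_p(t)$. This completes the
proof of Eq.~\eqref{sand}, and of Eq.~\eqref{exact} when $\omega=0$.

Now let $\rho$ be optimized, so that $\cA=\{u:a^\T u=1\}$. If $a_i\ne0$ and column $i$
vanishes, then $e_i/a_i$ is feasible and has zero risk. If $a_i\ne a_j$ and columns $i$
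and $j$ coincide, the same is true of $(e_i-e_j)/(a_i-a_j)$. So when the $a_i$ are not
all equal, $\PP(\cE_\ell(X,\cA)=0)\ge\omega^p$, and Eq.~\eqref{exact} follows.

Finally, for $\ell(s)=s^2$, the variable $p\,\cE_\ell(G,\cA)$ is the squared distance
from $Ga$ to $GV$. It is chi-square with $p-\dim V$ degrees of freedom. Thus
$-\frac1p\log\Gamma_p(t)\to I_0(t)$ for $0<t<1-c$, which gives Eq.~\eqref{kappa}.
Theorem~\ref{th1} is proved.\qed

\section{Discussion}\label{s7}

\subsection{Range of the Gaussian exponent}

Theorem~\ref{th2} tells us exactly when the worst opportunity loss has the Gaussian
rate function.

\begin{corollary}
Assume {\rm(A)}.

{\rm(i)} $I(x)=I_G(x)$ whenever $I_G(x)\le\Lambda(1-c)$. This holds on an interval
$[x_0,x_-]$ with $x_0<x_-$.

{\rm(ii)} $I=I_G$ on all of $(0,x_-]$ if and only if $\Lambda(s)\ge I_0(s)$ for all
$0<s<1-c$.

{\rm(iii)} If $\xi$ has an atom, then $I(x)<I_G(x)$ for all small $x>0$.
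\end{corollary}

\begin{proof}
For (i), use $I\le I_G$, Eq.~\eqref{minb} with $s=1-c$, and $\Lambda(1-c)>0$. For (ii),
$I=I_G$ means that $\Lambda(s)\ge I_G(x)-B(x,s)$ for all $x$ and $s$. The right-hand
side vanishes for $s\ge1-c$. For smaller $s$, its supremum over $x$ is $I_0(s)$ by
Eq.~\eqref{Blim}. For (iii), $I\le\log(1/\omega)<\infty$, whereas $I_G(x)\to\infty$ as
$x\downarrow0$.
\end{proof}

\subsection{Concentrated investment}

Suppose that $0<x<x_-$ and $I(x)<I_G(x)$. Apply Lemma~\ref{repl} with $A=\emptyset$,
small $\eta$ and large $K$, together with (F1). For some $\delta>0$, the probability
that a unit vector with $\max_i|u_i|\le\delta$ satisfies $\|Xu\|^2\le px$ is
exponentially smaller than $\PP(\lambda(X)\le x)$. Thus, conditionally on
$\lambda(X)\le x$, with probability tending to one every unit vector with
$\|Xu\|^2\le px$ has a coordinate larger than $\delta$ in absolute value. This is the
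analogue of the localization found in \cite{CDG}.

Condition (D) cannot be dropped from Theorem~\ref{th1}. If $a=e_1$, then
$\PP(\kappa\ge1/t)\ge\PP(\xi^2\le t)^p$. The number $\PP(\xi^2\le t)$ can be
arbitrarily close to one, even for a law without atoms.

\subsection{Student returns}

Let $\xi=\sqrt\Theta\,g$, where $g$ is standard Gaussian and $\Theta\ge0$ is
independent of it with mean one. This includes the standardized Student law with more
than two degrees of freedom. A convexity argument familiar for Gaussian mixtures
\cite{ENT} gives
\[
\E e^{-\theta\xi_z^2}=\E\Big(1+2\theta\sum_iz_i^2\Theta_i\Big)^{-1/2}
\le\E(1+2\theta\Theta)^{-1/2}=\E e^{-\theta\xi^2}.
\]
The infimum in Eq.~\eqref{Lam} is therefore attained by a single asset, and
\[
\Lambda(s)=\sup_{\theta\ge0}\big\{-\theta s-\log\E(1+2\theta\Theta)^{-1/2}\big\}.
\]

\subsection{Binary returns}

Let $\xi=\pm1$ with equal probabilities. A single asset always has sample variance one,
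but the basket $z=(1,1)/\sqrt2$ has
\[
\Lambda_z(s)=\Lambda_2(s):=\frac s2\log s+\Big(1-\frac s2\Big)\log(2-s).
\]
The role of this basket was noticed by Fey et al.\ \cite{FHK}. Appendix~\ref{appB}
shows that $\Lambda=\Lambda_2$ on some interval $(0,s_*]$. For small $x$ we have
$\sigma_-(x)\le s_*$ and $B(x,s_*)>\log2\ge\Lambda_2(\sigma_-(x))$, so only values
$s\le s_*$ matter in Eq.~\eqref{I}. This proves the following.

\begin{corollary}
For random signs and every $c\in(0,1)$, we have $I=I_G$ on an interval ending at $x_-$,
$I(0)=\log2$, and
\[
I(x)=\min_{0<s\le1}\{\Lambda_2(s)+B(x,s)\}\qquad\text{for all sufficiently small }x>0 .
\]
\end{corollary}

\subsection{Sharpe ratio and Tobin's separation theorem}

When $\rho$ is optimized, changing the target return $R$ only rescales the optimal
risky portfolio, as in Tobin's theorem, and $\kappa$ does not depend on $R$. The maximal
Sharpe ratio computed from the sample is $\sqrt\kappa$ times the true one. Under its
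hypotheses, Eq.~\eqref{kappa} therefore gives the probability that the whole capital
allocation line is too steep by a given factor. For example, with binary returns and
$\alpha=2$, the typical opportunity loss is $2$. The Gaussian exponent applies up to
$\kappa\approx85$, where $I_0(1/\kappa)=\log2$. Beyond this level, it is exponentially
more likely that two assets form an exactly risk-free combination than that a Gaussian
sample would show the same opportunity loss.

\section{Conclusions}\label{s8}

For independent, identically distributed standardized returns with finite variance and
$\alpha>1$, we obtained the full large deviation principle for the smallest eigenvalue
of the sample covariance matrix. The distribution of returns enters only through the
function $\Lambda$, which concerns baskets of finitely many assets. We also showed that
the distribution-free character of the opportunity loss found in \cite{SS} extends to
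exponentially rare understatements of risk. This holds for every even convex risk
function of at most quadratic growth, provided that the returns have no atoms and no
asset dominates the constraints.

Several questions remain. We have not treated the upper tail of the minimal investment
risk. For risk functions other than the square, Theorem~\ref{th1} compares with the
Gaussian probability but does not evaluate it. For random signs, we have not found a
closed form for $\Lambda$ outside a neighbourhood of zero. Finally, the expected
shortfall model is not covered, because the proof uses the symmetry of the risk
function.

\appendix
\section{Baskets of finitely many assets}\label{appA}

Here we prove Lemma~\ref{lam}. Take any sequence of unit vectors $z^{(j)}$, each
ordered by decreasing absolute value. Along a subsequence they converge coordinatewise
to some $z\in\ell^2$. Choose $m_j\to\infty$ so slowly that the first $m_j$ coordinates
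converge to $z$ in $\ell^2$. The remaining coordinates are at most $m_j^{-1/2}$ in
absolute value. By Lindeberg's central limit theorem,
\begin{equation}\label{limit}
\xi_{z^{(j)}}\ \Longrightarrow\ W=\sum_iz_i\xi_i+(1-\|z\|^2)^{1/2}g,
\end{equation}
where $g$ is an independent standard Gaussian variable.

(i) Each $\Lambda_z$ is convex and nonnegative, and $\Lambda_z(1)=0$ by Jensen's
inequality. So $\Lambda_z(s)/(1-s)$ is nonincreasing, and the same holds for $\Lambda$.
Every limit in Eq.~\eqref{limit} has $\E W^2=1$, so the family of all $\xi_z^2$ is
uniformly integrable. Given $s<1$, choose $M$ with $\E(\xi_z^2\wedge M)\ge(1+s)/2$ for
all $z$. Then $\E e^{-\theta\xi_z^2}\le1-\theta(1+s)/2+\theta^2M^2/2$. It follows that
$\Lambda(s)\ge\theta(1-s)/2-\theta^2M^2/2$, which is positive for small $\theta$.

(ii) If $\theta_j\to\infty$, then along the subsequence in Eq.~\eqref{limit},
\begin{equation}\label{atom}
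\limsup_j\E\exp\big(-\theta_j\xi_{z^{(j)}}^2\big)
\le\inf_{\theta>0}\E e^{-\theta W^2}=\PP(W=0).
\end{equation}
If $\|z\|<1$, this probability is zero. If $\|z\|=1$ and $z_2=0$, it is $\PP(\xi=0)$.
Otherwise, the Cauchy--Schwarz inequality gives, for every $d$,
\[
\PP(z_1\xi_1+z_2\xi_2=d)=\sum_y\PP(z_1\xi=y)\,\PP(z_2\xi=d-y)\le\PP(\xi=\xi').
\]
In every case $\PP(W=0)\le\omega$. Hence
$\limsup_{\theta\to\infty}\sup_z\E e^{-\theta\xi_z^2}\le\omega$. Now take
$\theta=s^{-1/2}$ in Eq.~\eqref{Lam}.

(iii) Let $k=|A|$, $\vec\xi=(\xi_1,\dots,\xi_k)$ and $d<\Lambda(s)$. For each unit
$z\in\RR^k$ there is $\theta\ge0$ with $e^{\theta s}\E e^{-\theta\xi_z^2}<e^{-d}$. By
bounded convergence, this remains true with $\xi_z^2$ replaced by
$(|\xi_z|-h\|\vec\xi\|)_+^2$ for some $h>0$. The latter variable is at most
$\xi_{z'}^2$ whenever $\|z'-z\|<h$. By the Chernoff inequality, the probability that
$\|X_Az'\|^2\le ps$ for some such $z'$ is at most $e^{-dp}$. Finitely many of these
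neighbourhoods cover the unit sphere of $\RR^k$.\qed

\section{Random signs}\label{appB}

Let $\xi=\pm1$ with equal probabilities. We show that, for all sufficiently large
$\theta$ and every unit vector $z$,
\begin{equation}\label{sign}
\E e^{-\theta\xi_z^2}\le\tfrac12(1+e^{-2\theta}).
\end{equation}
Taking $\theta=\frac12\log((2-s)/s)$ then gives $\Lambda(s)=\Lambda_2(s)$ for small $s$.

We may assume that $z_1\ge z_2\ge\dots\ge0$. Put $d^2=1-2z_1z_2$ with $d\ge0$. A sum of
three signs with nonzero coefficients has no atom larger than $3/8$. So a limit $W$ in
Eq.~\eqref{limit} has $\PP(W=0)\ge1/2$ only if its coefficients are $(1,1)/\sqrt2$. By
Eq.~\eqref{atom}, for large $\theta$ the left-hand side of Eq.~\eqref{sign} is less than
$1/2$ whenever $d^2>1/200$.

Now let $d^2\le1/200$. Put $q=z_1+z_2$, $T=\sum_{i\ge3}z_i\xi_i$ and
$T_0=(z_1-z_2)\xi_1+T$. Then $2-2d^2\le q^2\le2$, $\E T^2\le d^2$, $\E T_0^2=d^2$, and
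\[
2\,\E e^{-\theta\xi_z^2}=\E e^{-\theta T_0^2}+\E e^{-\theta(q+T)^2}.
\]
Since $\E T_0^4\le3d^4$, the Paley--Zygmund inequality gives
$\PP(T_0^2\ge d^2/2)\ge1/12$. Hence
\[
\E e^{-\theta T_0^2}\le1-\tfrac1{40}\min\{1,\theta d^2\}.
\]
If $\theta d\le1$, the bound $\E e^{hT}\le e^{h^2d^2/2}$ gives
\[
\E e^{-\theta(q+T)^2}\le e^{-\theta q^2+2\theta^2q^2d^2}
\le e^{-2\theta+6\theta^2d^2}\le e^{-2\theta}(1+e^6\theta^2d^2).
\]
If $\theta d>1$, then $q\ge1$ and Chebyshev's inequality give
\[
\E e^{-\theta(q+T)^2}\le e^{-\theta/4}+4d^2\le5d^2
\]
for large $\theta$. In both cases, for large $\theta$, the result is at most
$e^{-2\theta}+\frac1{40}\min\{1,\theta d^2\}$. This proves Eq.~\eqref{sign}.\qed

\end{document}
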